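\documentclass[10pt,aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\allowdisplaybreaks

\begin{document}
\title{An All-or-Nothing Law for Quantum Learning with Tunable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tunable loss replaces the average loss of a hypothesis by a quantity that stresses or discounts extreme outcomes. For quantum data, each classical choice has many inequivalent versions. We determine which of them can be minimized from few copies of an unknown $d$-dimensional state. Our results cover every loss that is unchanged by ancillas and changes of basis, and that is either uniformly continuous or defined by a quantum divergence. First, we prove that each such loss has an exact threshold $g$. Any excess risk above $g$ is attainable with a number of copies independent of $d$. Any excess risk below $g$ requires $\Omega(d^2/\log^4 d)$ copies, almost as many as full tomography, even for two hypotheses. Second, we compute $g$ for the exponential tilt generated by any quantum relative entropy. It equals the excess risk of a learner who ignores the tilt. Third, we classify the divergences whose thresholds vanish. They are those that satisfy Uhlmann's extension theorem, and the only symmetric ones are functions of the fidelity. The fidelity gives a resolvent tilt that is learnable at every tilt strength, at the cost of untilted learning up to logarithmic factors.
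\end{abstract}
\maketitle

\section{Introduction}
What a learner finds depends on how its mistakes are counted. Empirical risk minimization (ERM) counts them by their average. When rare failures matter, or when some of the data cannot be trusted, other summaries of the loss are more suitable. The best-known tunable one is the exponential tilt, on which tilted ERM is based~\cite{li}. For a loss $X$ and $\gamma>0$ it is
\begin{equation}\label{eq:gibbs}
\frac1\gamma\log\E_P\,e^{\gamma X}=\max_Q\Big\{\E_Q X-\frac1\gamma \mathrm{KL}(Q\|P)\Big\}.
\end{equation}
The right side explains its use: the hypothesis is scored on the worst distribution near the true one. Other divergences give other risk measures, such as the conditional value-at-risk~\cite{bental,duchi}. All of them are determined by the law and the range of the scalar $X$. The size of the data space therefore does not affect the cost of estimating them.

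For quantum data, the distribution becomes an unknown state $\rho$ and the loss becomes an observable $H$. The average $\tr[\rho H]$ can still be minimized over a finite class at a cost independent of the dimension~\cite{bo,fqr}. Qiu, Pira and Rebentrost~\cite{qpr} brought tunable losses into this setting. They proposed two quantum tilts, called QTERM and QTR. They proved that the first is learnable to accuracy $\varepsilon$ when $|\gamma|<\varepsilon$, and they left open both larger tilts and other formulations of the tilt. The choice of formulation matters, because the two sides of Eq.~\eqref{eq:gibbs} have different quantum versions:
\begin{equation}\label{eq:two}
\frac1\gamma\log\tr[\rho\,e^{\gamma H}]\qquad\text{and}\qquad \frac1\gamma\log\tr e^{\log\rho+\gamma H}.
\end{equation}
The first is QTR. The second keeps the meaning of a worst case over nearby states, and it normalizes the quantum Esscher transform~\cite{esscher}.

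In this study we treat the possible formulations together and ask which of them can be learned. One number decides this. It measures how far the loss can vary between two states that give the same outcome statistics for $H$. Reaching that accuracy has no cost in the dimension, and improving on it by any fixed amount costs almost as much as reconstructing $\rho$.

\subsection{Related Work on Quantum Losses and Lower Bounds}
Quantum ERM~\cite{fqr} rests on the threshold search of B\u{a}descu and O'Donnell~\cite{bo}, which our upper bounds also use. See Ref.~\cite{copw} for recent improvements to that subroutine. The closest work on tunable losses is Ref.~\cite{qpr}. Ref.~\cite{qtl} develops QTR for variational optimization and bounds the cost of estimating it. Ref.~\cite{esscher} implements the Esscher transform from a circuit that purifies $\rho$, at a cost that grows with the inverse of the least eigenvalue of $\rho$. Robustness under sandwiched R\'enyi divergences is studied in Ref.~\cite{reybellet}. We know of no earlier result that determines which quantum losses are learnable independently of the dimension.

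Nearly quadratic lower bounds for the spectrum, entropy and fidelity were recently proved by Fanizza, O'Donnell and Wadhwa~\cite{fow}, Wang~\cite{wang}, and Lee and Jo~\cite{leejo}. Our lower bound follows Wang's strategy of placing moment-matched weights on Haar-random directions, together with the Poissonization used in classical functional estimation~\cite{wuyang}. The hard instances in those works are designed to differ in their spectra. An exact threshold for an arbitrary loss needs instances that approximate two \emph{prescribed} states up to an ancilla, and Theorem~\ref{thm:hide} provides these.

Fang, Fawzi and Fawzi~\cite{fff} extended Uhlmann's theorem~\cite{uhlmann} to measured $f$-divergences under an operator monotonicity condition. Mazzola, Sutter and Renner~\cite{msr} proved a regularized version for relative entropies. We show that, for general convex divergences, the Uhlmann property is equivalent to learnability.

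\subsection{Problem Setup and Desiderata}
The learner receives $n$ copies of an unknown state $\rho$ of dimension at most $d$. Each of $m$ hypotheses is described by a known loss observable $0\le H_c\le\id$. The classical-quantum data of Refs.~\cite{fqr,qpr} correspond to
\begin{equation}\label{eq:cq}
\rho=\sum_x P(x)\proj{x}\otimes\rho(x),\qquad H_c=\sum_x\proj{x}\otimes(\id-\Pi^{(c)}(x)).
\end{equation}
A function $R(\rho,H)\in[0,1]$ scores the hypotheses. For every $\rho$, the learner must return with probability at least $2/3$ an index $c$ such that
\[
R(\rho,H_c)\le\min_{c'}R(\rho,H_{c'})+\varepsilon .
\]
Any joint measurement is allowed. We write $n_R(d,m,\varepsilon)$ for the least $n$ that suffices for all lists of $m$ observables. Since $d$ is exponential in the number of qubits, we want this number to be bounded in $d$.

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{An exact threshold for every tunable loss.} \emph{How accurately can a quantum loss be minimized without learning the state?}
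\begin{theorem}[All-or-nothing law, informal]
Every tunable loss has a coherence gap $g$. If $\varepsilon>g$, then $O(\log^2 m)$ copies suffice in every dimension. If $\varepsilon<g$, then $\Omega(d^2/\log^4d)$ copies are necessary, even for two commuting loss observables.
\end{theorem}
Away from the threshold itself, no tunable loss has a sample complexity such as $\log d$, $\sqrt d$ or $d$. The formal statement is Theorem~\ref{thm:main}.

\item \textbf{The threshold of the exponential tilt.} \emph{Is a restriction to small tilts necessary?}
\begin{theorem}[Exponential tilt, informal]
Replace $\mathrm{KL}$ in Eq.~\eqref{eq:gibbs} by any quantum relative entropy. The gap is an explicit function $g(\gamma)=|\gamma|/8+O(|\gamma|^3)$, and untilted ERM attains it. Every smaller excess risk takes $d^2$ copies, up to logarithmic factors.
\end{theorem}
For these losses, a condition $|\gamma|=O(\varepsilon)$ like that of Ref.~\cite{qpr} is thus unavoidable at small $\varepsilon$. See Theorem~\ref{thm:exp}.

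\item \textbf{Classification of the learnable tilts.} \emph{Which divergence should be used instead?}
\begin{theorem}[Learnable tilts, informal]
The tilts generated by a divergence are learnable independently of the dimension if and only if the divergence satisfies Uhlmann's theorem. The fidelity generates a tilt that is learnable from $\widetilde O(\varepsilon^{-2}\log^2m)$ copies, uniformly in $\gamma$ and $d$.
\end{theorem}
The formal statements are Theorems~\ref{thm:class} and~\ref{thm:res}.
\end{itemize}

\subsection{Outline of this Work}
Section~\ref{sec:found} gives the definitions. Section~\ref{sec:law} proves the all-or-nothing law, and Section~\ref{sec:exp} applies it to the exponential tilt. Section~\ref{sec:class} contains the classification, and Section~\ref{sec:res} treats the resolvent tilt. Section~\ref{sec:end} concludes. Two standard lemmas are proved in the Appendix.

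\section{Theoretical Foundations}\label{sec:found}
\subsection{Tunable Losses and the Coherence Gap}
All state spaces are finite dimensional. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator norm, and $F(\sigma,\rho)=\|\sqrt\sigma\sqrt\rho\|_1$ for the fidelity.

\begin{definition}[Variational tilt]
A \emph{divergence} assigns a value $\DD(\sigma\|\rho)\in[0,\infty]$ to each pair of states on a common space. It vanishes when $\sigma=\rho$, does not increase under channels, and is jointly convex and lower semicontinuous in each dimension. For Hermitian $H$ put
\[
\Phi(\rho,H)=\max_\sigma\{\tr[\sigma H]-\DD(\sigma\|\rho)\}.
\]
The \emph{variational tilt} of strength $\gamma\ne0$ is $R_\gamma(\rho,H)=\Phi(\rho,\gamma H)/\gamma$.
\end{definition}

Divergences with values in $\{0,\infty\}$ are allowed, so worst cases over balls around $\rho$ are included. Negative tilts reduce to positive ones through
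\begin{equation}\label{eq:neg}
R_{-\gamma}(\rho,H)=1-R_\gamma(\rho,\id-H).
\end{equation}

\begin{definition}[Tunable loss]
A \emph{tunable loss} is a function $R(\rho,H)\in[0,1]$, defined for $0\le H\le\id$ in every dimension, with two properties. First, for all states $\tau$ and unitaries $U$,
\begin{equation}\label{eq:inv}
R\big(U(\rho\otimes\tau)U^\dagger,\,U(H\otimes\id)U^\dagger\big)=R(\rho,H).
\end{equation}
Second, $R$ is a variational tilt or is \emph{uniformly continuous}. The latter means that $|R(\rho,H)-R(\rho',H')|\to0$ as $\|\rho-\rho'\|_1+\|H-H'\|\to0$, uniformly over all arguments and dimensions.
\end{definition}

Equation~\eqref{eq:inv} says that the score does not depend on the basis or on an unrelated system. Both quantities in Eq.~\eqref{eq:two} are tunable losses.

Let $H=\sum_ah_aP_a$ with distinct eigenvalues $h_a$. The \emph{Born distribution} of $(\rho,H)$ is $p_a=\tr[\rho P_a]$.

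\begin{definition}[Coherence gap]
The \emph{coherence gap} $g(R)$ is the supremum of $R(\rho',H)-R(\rho,H)$ over all dimensions, all $0\le H\le\id$, and all states $\rho,\rho'$ with the same Born distribution for $H$.
\end{definition}

\subsection{Properties of Variational Tilts}
We also write $p$ and $h$ for the diagonal matrices with entries $p_a$ and $h_a$. Let $\psi_p$ be the pure state $\sum_a\sqrt{p_a}|a\rangle$. For every $(\rho,H)$ there is a channel $\Lambda$ with
\begin{equation}\label{eq:pur}
\Lambda(\psi_p)=\rho,\qquad \Lambda^*(P_a)=\proj a .
\end{equation}
To construct it, take a purification $\Psi$ of $\rho$, send $|a\rangle$ to the normalization of $(P_a\otimes\id)\Psi$, and discard the purifying system. If $p_a=0$, use any unit vector in the range of $P_a\otimes\id$.

\begin{lemma}\label{lem:basic}
The following hold for every divergence.
\begin{enumerate}[label=(\roman*)]
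\item $\Phi$ is monotone and $1$-Lipschitz in $H$, and $\tr[\rho H]\le\Phi(\rho,H)\le\lambda_{\max}(H)$. It is concave and upper semicontinuous in $\rho$, and $p\mapsto\Phi(p,h)$ is continuous.
\item If a channel satisfies $\Lambda(\rho)=\rho'$ and $\Lambda^*(H')\ge H$, then $\Phi(\rho,H)\le\Phi(\rho',H')$. In particular, $R_\gamma$ satisfies Eq.~\eqref{eq:inv}.
\item $\Phi(\psi_p,h)\le\Phi(\rho,H)\le\Phi(p,h)$. Hence, for $\gamma>0$,
\begin{equation}\label{eq:gap}
g(R_{-\gamma})=g(R_\gamma)=\sup_{p,\;0\le h\le\id}\{R_\gamma(p,h)-R_\gamma(\psi_p,h)\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The claims about $H$ are immediate. Concavity follows from joint convexity of $\DD$. A maximum of a jointly upper semicontinuous function over a compact set is upper semicontinuous. For each $\eta>0$, all distributions $p'$ near $p$ satisfy $p'\ge(1-\eta)p$. Concavity and boundedness then give lower semicontinuity on the simplex.

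(ii) If $\sigma$ is optimal for $(\rho,H)$, use $\Lambda(\sigma)$ for $(\rho',H')$. For Eq.~\eqref{eq:inv}, apply this to the channel $\rho\mapsto U(\rho\otimes\tau)U^\dagger$ and to the channel that undoes $U$ and discards the ancilla.

(iii) Apply (ii) to Eq.~\eqref{eq:pur} and to the measurement of $H$. The states $p$ and $\psi_p$ have the same Born distribution for $h$, which gives Eq.~\eqref{eq:gap}.
\end{proof}

\subsection{Quantum Threshold Search}
\begin{fact}[Threshold search at constant gap~\cite{bo}]\label{fact:ts}
Given $0\le E_1,\dots,E_m\le\id$ and $O((\log^2m+\log\frac1\delta)\log\frac1\delta)$ copies of a state $\omega$, there is an algorithm that either returns $c$ with $\tr[\omega E_c]>1/3$, or reports that $\tr[\omega E_c]\le2/3$ for all $c$. Its answer is correct with probability at least $1-\delta$.
\end{fact}

A binary search, as in Ref.~\cite{fqr}, gives the following consequence. Its proof is in the Appendix.

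\begin{lemma}[Selection]\label{lem:select}
Let $\theta\in(0,1)$. Suppose that, for each $c\in[m]$, some measurement on $k$ copies of $\rho$ estimates a number $v_c\in[0,1]$ within $\theta$ with probability at least $3/4$. Then $O(k\log^2(2m)\log^2(2/\theta))$ copies suffice to find, with probability at least $2/3$, an index $c$ with $v_c\le\min_{c'}v_{c'}+3\theta$.
\end{lemma}

\section{The All-or-Nothing Law for Tunable Losses}\label{sec:law}
\subsection{Hiding Everything but a Marginal}
The main step concerns two states on $A\otimes B$ that agree on $A$. We show that they can be made indistinguishable by adding an ancilla, scrambling it with $B$, and making a small perturbation. Operators on one tensor factor are understood to act as the identity on the others.

\begin{definition}[Disguise]
A state $\xi$ on $A\otimes B\otimes\mathbb C^L$ is an \emph{$\eta$-disguise} of a state $\rho$ on $A\otimes B$ if both of the following hold.
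\begin{enumerate}[label=(D\arabic*)]
\item $\|\xi-W(\rho\otimes\tau)W^\dagger\|_1\le\eta$ for some state $\tau$ on $\mathbb C^L$ and some unitary $W$ on $B\otimes\mathbb C^L$.
\item $\xi\ge(1-\eta)\zeta$, where $\zeta$ is a mixture of states $V\rho V^\dagger$ for isometries $V:B\to B\otimes\mathbb C^L$.
\end{enumerate}
\end{definition}

\begin{theorem}[Hiding]\label{thm:hide}
Let $\rho_0,\rho_1$ be states on $A\otimes B$ with the same marginal $\rho_A$, and let $\eta\in(0,1)$. There is $c_0>0$ such that, for all large $L$, there are random states $\xi_0,\xi_1$ on $A\otimes B\otimes\mathbb C^L$ with the following properties. Each $\xi_b$ is an $\eta$-disguise of $\rho_b$ with probability at least $1-\eta$, and
\[
\big\|\E\,\xi_0^{\otimes n}-\E\,\xi_1^{\otimes n}\big\|_1\le\eta\qquad\text{for all }n\le c_0L^2/\log^4L .
\]
If $\rho_A$ has full rank, so do $\xi_0$ and $\xi_1$.
\end{theorem}

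\begin{proof}
Restrict $A$ to the support of $\rho_A$. Let $q=\dim B$ and $N=qL$. Fix a small $\theta>0$, depending only on $q$ and $\eta$, and put
\[
r=\lfloor\theta L\rfloor,\qquad K=\lceil2\log_2L\rceil,\qquad M=1+4K^2/\theta^2,\qquad \omega=\rho_A\otimes\id/N.
\]
For a Haar-random isometry $V:B\to B\otimes\mathbb C^L$ we have $\E\,V\rho_bV^\dagger=\omega$ for both values of $b$.

\medskip\noindent\emph{Step 1: Construction.}
Lemma~\ref{lem:weights} gives nodes $x_0,\dots,x_K\in[1,M]$ and real weights $\kappa_j$ with
\begin{equation}\label{eq:weights}
\sum_j\kappa_j=1,\qquad \sum_j\kappa_jx_j^{\,l}=0\quad(1\le l\le K),\qquad S:=\sum_j|\kappa_j|\le1+\theta .
\end{equation}
Define a random pair $(z,s)$ as follows. With probability $|\kappa_j|/(Sx_j)$ let $z=x_j$, and let $s=0$ if $\kappa_j>0$ and $s=1$ otherwise. With the remaining probability let $z=s=0$. Then
\[
\E z=1,\qquad \E z^2\le M,\qquad \E[sz]\le\theta/2 .
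\]
Take $r$ independent copies $(z_i,s_i)$ and, independently, $r$ independent Haar isometries $V_i$. Set
\[
X_b=\theta\omega+\frac1r\sum_{i=1}^rz_i\,V_i\,\rho_{b\oplus s_i}V_i^\dagger,\qquad \xi_b=\frac{X_b}{\tr X_b}.
\]
Most of the weight of $X_b$ lies on copies of $\rho_b$. The small weight on copies of the other state will cancel the low-order moments. The term $\theta\omega$ gives the claim about the rank.

\medskip\noindent\emph{Step 2: The states are disguises.}
Let $Z=\frac1r\sum_iz_i$ and $Z'=\frac1r\sum_is_iz_i$. Then $\E Z=1$, $\operatorname{Var}Z\le M/r\to0$ and $\E Z'\le\theta/2$. The terms with $s_i=0$ give (D2) with $(Z-Z')/(Z+\theta)$ in place of $1-\eta$.

For (D1), apply Gram--Schmidt to the $rq$ columns of $V_1,\dots,V_r$ in order. Almost surely this gives isometries $\widetilde V_i$ with orthogonal ranges. Let $v$ be a column of $V_i$, and let $P$ project onto the span of all earlier columns. Given those columns, $v$ is uniform in the orthogonal complement of the earlier columns of $V_i$. That space has dimension at least $N-q$, and $P$ has rank at most $(r-1)q$ on it. So $\E\|Pv\|^2\le(r-1)/(L-1)\le\theta$. The new column $\tilde v$ satisfies $\langle\tilde v|v\rangle\ge1-\|Pv\|^2$. Hence $\E\|v-\tilde v\|^2\le2\theta$ and $\E\|V_i-\widetilde V_i\|\le\sqrt{2q\theta}$.

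Choose a unitary $W$ with $W(|\varphi\rangle\otimes|i\rangle)=\widetilde V_i|\varphi\rangle$ for $i\le r$, and let $\tau\propto\sum_iz_i\proj i$. Then
\[
\widetilde X_b:=\frac1r\sum_iz_i\widetilde V_i\rho_b\widetilde V_i^\dagger=Z\,W(\rho_b\otimes\tau)W^\dagger,
\qquad \E\|X_b-\widetilde X_b\|_1\le2\theta+2\sqrt{2q\theta}.
\]
When $Z\ge1/2$, normalizing both matrices multiplies their distance by at most $4$. By the inequalities of Markov and Chebyshev, (D1) and (D2) hold together with probability at least $1-\eta$ if $\theta$ is small and $L$ is large.

\medskip\noindent\emph{Step 3: Reduction to one term.}
For $X\ge0$ define the state
\[
\Gamma(X)=e^{-\tr X}\bigoplus_{k\ge0}\frac{X^{\otimes k}}{k!}.
\]
It consists of a Poisson number of copies of $X/\tr X$, with mean $\tr X$. For each $Y\ge0$, a single channel sends $\Gamma(X)$ to $\Gamma(X+Y)$ for all $X$: it appends $\Gamma(Y)$ and permutes all the copies at random. This follows by expanding $(X+Y)^{\otimes k}$.

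It suffices to treat $n=\lfloor c_0L^2/\log^4L\rfloor$. Let $\nu=2n/\theta$ and $C=2n\omega$. Pass from $X_0$ to $X_1$ by changing one of the $r$ terms at a time. The other terms are independent of that one, so a channel can add them afterwards. Therefore
\begin{equation}\label{eq:hybrid}
\|\E\,\Gamma(\nu X_0)-\E\,\Gamma(\nu X_1)\|_1\le r\|\Delta\|_1,
\qquad
\Delta=\sum_{j}\frac{\kappa_j}{Sx_j}\sum_{b=0,1}(-1)^b\,\E\,\Gamma\Big(C+\frac{\nu x_j}{r}V\rho_bV^\dagger\Big).
\end{equation}

\medskip\noindent\emph{Step 4: The bound for one term.}
Put $\langle T,T'\rangle=\tr[\Gamma(C)^{-1/2}T\,\Gamma(C)^{-1/2}T']$. Since $\Gamma(C)$ has trace one, H\"older's inequality with exponents $4,2,4$ gives $\|\Delta\|_1^2\le\langle\Delta,\Delta\rangle$. Summing the exponential series, we find
\begin{align*}
\langle\Gamma(C+Y),\Gamma(C+Y')\rangle
&=e^{-\tr[C+Y+Y']}\exp\tr[C^{-1/2}(C+Y)C^{-1/2}(C+Y')]\\
&=\exp\tr[C^{-1/2}YC^{-1/2}Y'].
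\end{align*}
For independent Haar isometries $V,V'$ let
\[
Q_{bb'}=\tr[\omega^{-1/2}V\rho_bV^\dagger\omega^{-1/2}V'\rho_{b'}V'^\dagger]\ge0,\qquad\beta=\frac{2n}{\theta^2r^2}.
\]
The $Q_{bb'}$ are bounded, so we may expand the exponential:
\begin{equation}\label{eq:series}
\langle\Delta,\Delta\rangle=\sum_{l\ge0}\frac{\beta^l}{l!}\Big(\frac1S\sum_j\kappa_jx_j^{\,l-1}\Big)^2\sum_{b,b'}(-1)^{b+b'}\E\,Q_{bb'}^l .
\end{equation}
The terms $l=0$ and $l=1$ vanish, because $\E Q_{bb'}=\tr\omega=1$ for all $b,b'$. This is where the equality of the marginals is used. The terms $2\le l\le K+1$ vanish by Eq.~\eqref{eq:weights}.

For the other terms we use $\rho_b\le q\,\rho_A\otimes\id$, which follows by averaging $\rho_b$ over the $q^2$ Weyl operators on $B$. With $v_a$ and $v'_{a'}$ the columns of $V$ and $V'$, it gives
\[
Q_{bb'}\le qN\|V^\dagger V'\|^2\le q\sum_{a,a'=1}^qN|\langle v_a|v'_{a'}\rangle|^2 .
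\]
Each summand has $l$th moment $N^l\,l!/(N(N+1)\cdots(N+l-1))\le l!$. Minkowski's inequality yields $\E Q_{bb'}^l\le q^{3l}\,l!$. The $l$th term of Eq.~\eqref{eq:series} is thus at most $2(\beta q^3M^2)^l$. Since $M=O(\log^2L)$, we can choose $c_0=c_0(q,\theta)$ so that $\beta q^3M^2\le1/4$. Then $\langle\Delta,\Delta\rangle\le4^{-K}$, and the bound in Eq.~\eqref{eq:hybrid} is at most $r2^{-K}\le1/L$.

\medskip\noindent\emph{Step 5: Returning to $n$ copies.}
We always have $\nu\tr X_b\ge2n$. By Chebyshev's inequality, $\Gamma(\nu X_b)$ contains fewer than $n$ copies with probability at most $2/n$. Apply the channel that keeps the first $n$ copies, and outputs a fixed state if there are too few. This gives $\|\E\xi_0^{\otimes n}-\E\xi_1^{\otimes n}\|_1\le1/L+8/n$, which is at most $\eta$ for large $L$.
\end{proof}

\subsection{The Threshold}
A disguise changes a tunable loss very little.

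\begin{lemma}\label{lem:stable}
Fix a tunable loss $R$, a state $\rho$ on $A\otimes B$, an observable $0\le H\le\id$ on $A$, and $\theta>0$. There is $\eta>0$ such that, for every $L$, every $\eta$-disguise $\xi$ of $\rho$ satisfies $|R(\xi,H)-R(\rho,H)|\le\theta$.
\end{lemma}
\begin{proof}
If $R$ is uniformly continuous, use (D1) and Eq.~\eqref{eq:inv}, noting that $W$ commutes with $H$. Otherwise $R=R_\gamma$, and by Eq.~\eqref{eq:neg} we may take $\gamma>0$. Undoing $W$ and discarding $\mathbb C^L$ sends $\xi$ to a state within $\eta$ of $\rho$ on the fixed space $A\otimes B$. Lemma~\ref{lem:basic}(ii) and upper semicontinuity give $R(\xi,H)\le R(\rho,H)+\theta$ for small $\eta$. The same lemma gives $R(V\rho V^\dagger,H)\ge R(\rho,H)$. By (D2) and concavity, $R(\xi,H)\ge(1-\eta)R(\rho,H)$.
\end{proof}

\begin{theorem}[All-or-nothing law]\label{thm:main}
Let $R$ be a tunable loss with coherence gap $g$, and let $\varepsilon>0$. The constants below depend only on $R$ and $\varepsilon$.
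\begin{enumerate}[label=(\alph*)]
\item If $\varepsilon>g$, then $n_R(d,m,\varepsilon)=O(\log^2(2m))$ for all $d$.
\item If $\varepsilon<g$, then $n_R(d,2,\varepsilon)=\Omega(d^2/\log^4d)$, even for two commuting observables.
\item If $R$ is uniformly continuous, then $n_R(d,m,\varepsilon)=O(d^2)$ for all $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\theta=\min\{\varepsilon-g,1\}/5$. Round the eigenvalues of each $H_c$ to a finite grid, chosen independently of $d$, so that no risk changes by more than $\theta$. We replace $R$ by a proxy $v(p,H)$ that depends on $\rho$ only through the Born distribution $p$.

If $R$ is uniformly continuous, let $v(p,H)$ be the supremum of $R(\rho',H)$ over the states $\rho'$ with Born distribution $p$. Then $0\le v-R\le g$. By Eq.~\eqref{eq:pur}, each such $\rho'$ has the form $\Lambda(\psi_p)$. The state $\Lambda(\psi_{p'})$ has Born distribution $p'$ and lies within $2\|p-p'\|_1^{1/2}$ of $\rho'$. So $v$ is continuous in $p$, uniformly in $H$ and $d$.

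If $R=R_\gamma$, let $v(p,H)=R_\gamma(p,h)$. By Lemma~\ref{lem:basic}(iii), $v-R$ always lies in $[0,g]$ if $\gamma>0$, and in $[-g,0]$ if $\gamma<0$. There are finitely many possible spectra $h$, so Lemma~\ref{lem:basic}(i) again gives uniform continuity in $p$.

In both cases, measuring $H_c$ on a constant number of copies estimates the proxy within $\theta$ with probability $3/4$. Lemma~\ref{lem:select} minimizes the proxy within $3\theta$. The excess risk is at most $g+3\theta+2\theta\le\varepsilon$.

(b) Choose $H$ on a space $A$, and states $\sigma_0,\sigma_1$ with the same Born distribution $p$, such that $R(\sigma_1,H)-R(\sigma_0,H)>\varepsilon$. Let $U_1,\dots,U_q$ be all the unitaries that act on each eigenspace of $H$ as a Weyl operator times a sign. Put
\[
\alpha_b=\frac1q\sum_{k=1}^qU_k\sigma_bU_k^\dagger\otimes\proj k .
\]
Both states have marginal $\sum_ap_aP_a/\tr P_a$ on $A$. The unitary $\sum_kU_k\otimes\proj k$ commutes with $H$, so $R(\alpha_b,H)=R(\sigma_b,H)$ by Eq.~\eqref{eq:inv}.

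Now let $\rho_0=\alpha_0\otimes\alpha_1$ and $\rho_1=\alpha_1\otimes\alpha_0$. They have the same marginal on the two copies of $A$. Let $H_0$ and $H_1$ be $H$ acting on the first and on the second copy. Then $R(\rho_b,H_{1-b})-R(\rho_b,H_b)>\varepsilon$. By Lemma~\ref{lem:stable}, there is $\eta\le1/10$ such that this inequality persists for all $\eta$-disguises of $\rho_b$. On such a state, $b$ is the only valid answer.

Choose $b$ uniformly and run a learner on the state $\xi_b$ of Theorem~\ref{thm:hide}. It returns $b$ with probability at least $\frac23(1-\eta)\ge0.6$. With $n\le c_0L^2/\log^4L$ copies, no measurement does so with probability above $\frac12+\frac\eta4<0.6$. The dimension is a fixed multiple of $L$, which proves (b).

(c) Tomography to any fixed trace distance takes $O(d^2)$ copies~\cite{ow}. Minimize the risk on the estimate.
\end{proof}

\begin{remark}[The power of the logarithm is optimal]
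Let $R(\rho,H)$ be the von Neumann entropy of $\frac12(\rho+e^{iH}\rho e^{-iH})$ minus that of $\rho$. It satisfies Eq.~\eqref{eq:inv}. It is a mutual information with one classical bit, so it is uniformly continuous~\cite{af}. It vanishes on commuting pairs but not at $(\proj+,\proj1)$, so $g>0$. Entropy can be estimated to fixed accuracy from $O(d^2/\log^4d)$ copies; see Ref.~\cite[Sec.~1.2.1]{wang} and the estimator cited there. For this loss, (b) is therefore tight up to a constant.
\end{remark}

\begin{remark}[Other functionals]
The quantum Fisher information of $\rho$ for a generator $0\le H\le\id$ lies in $[0,1]$, satisfies Eq.~\eqref{eq:inv}, and is uniformly continuous~\cite{qfi}. The states $\proj+$ and $\id/2$ with $H=\proj1$ show that $g=1$. An estimator with error $\delta$ gives a two-hypothesis learner with excess risk $2\delta$. So estimating this quantity to any fixed error below the trivial value $1/2$ requires $\Omega(d^2/\log^4d)$ copies.
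\end{remark}

\section{Sample Complexity of the Exponential Tilt}\label{sec:exp}
A \emph{quantum relative entropy} is a divergence that equals $\mathrm{KL}$ on commuting states. The Umegaki, measured and Belavkin--Staszewski relative entropies are examples. For Umegaki's and full-rank $\rho$, the tilt $R_\gamma$ is the second quantity in Eq.~\eqref{eq:two}.

Call a divergence \emph{support preserving} if $\DD(\sigma\|\rho)<\infty$ implies $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$. Every quantum relative entropy is support preserving, as one sees by measuring the support of $\rho$.

These tilts connect the two definitions of Ref.~\cite{qpr}. When $\rho$ and $H$ commute, dephasing in a joint eigenbasis shows that $R_\gamma$ equals QTR. For the data of Eq.~\eqref{eq:cq} with pure states $\rho(x)$, dephasing $x$ and the support condition restrict $\sigma$ to reweightings of $P$. Equation~\eqref{eq:gibbs} then gives
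\[
R_{-\gamma}(\rho,H_c)=1-\frac1\gamma\log\sum_xP(x)\,e^{\gamma\tr[\rho(x)\Pi^{(c)}(x)]},
\]
which is the QTERM objective. For mixed $\rho(x)$, QTERM depends on the labels $x$ and not only on the pair $(\rho,H_c)$. We make no claim about that objective.

\begin{theorem}[Untilted ERM attains the threshold]\label{thm:exp}
Let $\DD$ be support preserving and $\gamma>0$. Then $R_{\pm\gamma}$ are uniformly continuous, with gap
\[
g=\sup_{p,\;0\le h\le\id}\Big\{R_\gamma(p,h)-\sum_ap_ah_a\Big\}.
\]
An index that minimizes $\tr[\rho H_c]$ within $\theta$ has excess tilted risk at most $g+\theta$. For fixed $0<\varepsilon<g$ and all $m\ge2$, the sample complexity lies between $\Omega(d^2/\log^4d)$ and $O(d^2)$. For every quantum relative entropy,
\begin{equation}\label{eq:specht}
g=\frac1\gamma\log\frac{e^\gamma-1}{\gamma}-\frac1\gamma+\frac1{e^\gamma-1},
\end{equation}
and the lower bound holds for two commuting projectors.
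\end{theorem}

The right side of Eq.~\eqref{eq:specht} is $1/\gamma$ times the logarithm of Specht's ratio at $e^\gamma$. It equals $\gamma/8+O(\gamma^3)$ for small $\gamma$ and tends to $1$ as $\gamma\to\infty$.

\begin{proof}
\emph{Step 1: The gap.} The only state at finite divergence from $\psi_p$ is $\psi_p$ itself. So $R_\gamma(\psi_p,h)=\sum_ap_ah_a$. Lemma~\ref{lem:basic}(iii) gives the formula for $g$ and the bounds
\[
\tr[\rho H]\le R_\gamma(\rho,H)\le\tr[\rho H]+g .
\]
With Eq.~\eqref{eq:neg}, these imply the claim about untilted minimizers.

For a relative entropy, $R_\gamma(p,h)=\frac1\gamma\log\sum_ap_ae^{\gamma h_a}$. If the mean is $\mu$, convexity of the exponential bounds this by $\frac1\gamma\log(1+\mu(e^\gamma-1))$, with equality for $h=(0,1)$. The excess over $\mu$ is largest at $\mu=1/\gamma-1/(e^\gamma-1)$. This gives Eq.~\eqref{eq:specht}, and shows that $H$ may be a projector in the proof of Theorem~\ref{thm:main}(b).

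\emph{Step 2: Uniform continuity.} By Lemma~\ref{lem:basic}(i), we only need to vary the state. Let $T$ be the positive part of $\rho-\rho'$ and $\eta=\tr T$. Following Datta and Renner~\cite{dr}, put $G=\rho'^{1/2}(\rho'+T)^{-1/2}$, with the inverse taken on the support. Then $\|G\|\le1$. Since $\rho\le\rho'+T$, we also have $G\rho G^\dagger\le\rho'$. Let $\chi$ be the normalization of $\rho'-G\rho G^\dagger$, or any state if this is zero. The channel
\[
\Lambda(X)=GXG^\dagger+\tr[(\id-G^\dagger G)X]\,\chi
\]
sends $\rho$ to $\rho'$. The operator $E=\frac12\id-\frac14(G+G^\dagger)$ satisfies $0\le E\le\id$ and
\[
2\tr[\rho E]\le2\tr[(\rho'+T)E]=1+\eta-\tr[\rho'^{1/2}(\rho'+T)^{1/2}]\le\eta .
\]

Let $\sigma$ be optimal for $R_\gamma(\rho,H)$. Then $\DD(\sigma\|\rho)\le\gamma$. By data processing, $(\tr[\sigma E],\tr[\rho E])$ lies in the set of pairs of Bernoulli parameters whose divergence is at most $\gamma$. This set is compact and contains no point $(x,0)$ with $x>0$. Hence $\tr[\sigma E]\le\theta$, where $\theta$ depends only on $\DD,\gamma,\eta$ and tends to $0$ with $\eta$.

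Applying $\Lambda$ to a purification of $\sigma$ shows that $F(\Lambda(\sigma),\sigma)\ge|\tr[G\sigma]|\ge1-2\theta$. So $\frac12\|\Lambda(\sigma)-\sigma\|_1\le2\sqrt\theta$. Since $\DD(\Lambda(\sigma)\|\rho')\le\DD(\sigma\|\rho)$, we obtain $R_\gamma(\rho',H)\ge R_\gamma(\rho,H)-2\sqrt\theta$. Exchanging $\rho$ and $\rho'$ proves uniform continuity. Theorem~\ref{thm:main} now gives the sample complexity.
\end{proof}

Another example is the quantum conditional value-at-risk, $\max\{\tr[\sigma H]:\sigma\le\rho/\alpha\}$ over states $\sigma$, where $0<\alpha<1$. The mean is at least $\alpha$ times this risk, so $g\le1-\alpha$. A Bernoulli distribution with parameter $\alpha$ gives equality.

When $\rho$ commutes with $H$, rejection sampling prepares the tilted state to fixed accuracy from $O(e^{|\gamma|})$ copies. There is no such procedure in general.

\begin{corollary}[Preparing the Esscher transform]
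Fix $\gamma\ne0$ and $\delta<\frac14\tanh(|\gamma|/2)$. Suppose that, given a projector $H$, an algorithm turns $n$ copies of any full-rank $\rho$ of dimension at most $d$ into a state within trace distance $\delta$ of $\sigma\propto e^{\log\rho+\gamma H}$. Then $n=\Omega(d^2/\log^4d)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hide} to a Bell state and the maximally mixed state of two qubits, with $H=\proj1$ on the first qubit. For the Umegaki divergence, the convex function $t\mapsto\Phi(\rho,tH)$ equals $t/2$ on the first state and $\log\frac{1+e^t}2$ on the second. The derivatives at $\gamma$ differ by $\frac12\tanh(|\gamma|/2)>2\delta$.

On a full-rank state, the derivative at $\gamma$ is $\tr[\sigma H]$. By convexity it lies between the left and right difference quotients. Lemma~\ref{lem:stable}, applied at $\gamma$ and at two nearby tilts, shows that it changes arbitrarily little under an $\eta$-disguise as $\eta\to0$. Measuring $H$ on the output therefore separates the two ensembles with a bias that stays positive as $\eta\to0$. For small $\eta$, this forces $n>c_0L^2/\log^4L$.
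\end{proof}

\section{Classification of Learnable Tilts}\label{sec:class}
A divergence has the \emph{Uhlmann property} if, for all states $\rho_{AB}$ and $\sigma_A$, some extension $\sigma_{AB}$ of $\sigma_A$ satisfies $\DD(\sigma_{AB}\|\rho_{AB})=\DD(\sigma_A\|\rho_A)$. A real function $\phi$ is \emph{operator monotone} if $X\le Y$ implies $\phi(X)\le\phi(Y)$ for all Hermitian matrices with spectra in its domain.

\begin{theorem}[Learnable divergences]\label{thm:class}
For a divergence $\DD$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $\gamma\ne0$ and $\varepsilon>0$, $n_{R_\gamma}(d,2,\varepsilon)=o(d^2/\log^4d)$.
\item For every $\gamma\ne0$ and $\varepsilon>0$, $n_{R_\gamma}(d,m,\varepsilon)=O(\log^2(2m))$, uniformly in $d$.
\item $\Phi(\rho,H)=\Phi(p,h)$ for all states $\rho$ and Hermitian $H$.
\item $\DD$ has the Uhlmann property.
\item There is a family $\mathcal F$ of operator monotone functions on half-lines $(-\infty,b_\phi)$ such that, for all $\rho$ and $H$,
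\[
\Phi(\rho,H)=\inf\{\tr[\rho\,\phi(H)]:\ \phi\in\mathcal F,\ b_\phi>\lambda_{\max}(H)\}.
\]
\end{enumerate}
If $\DD$ is symmetric in its arguments, these conditions hold if and only if $\DD$ is a function of the fidelity.
\end{theorem}

\begin{proof}
Every Hermitian matrix has the form $\gamma H+s\id$ with $\gamma>0$ and $0\le H\le\id$. By Lemma~\ref{lem:basic}(iii), (c) thus says that $g(R_\gamma)=0$ for all $\gamma$. Theorem~\ref{thm:main} shows that (a), (b) and (c) are equivalent. Clearly (e) implies (c).

\medskip\noindent\emph{Step 1: (c) is equivalent to (d).}
Fix $\rho_{AB}$. Consider two functions of $\sigma_A$: the divergence $\DD(\sigma_A\|\rho_A)$, and the minimum of $\DD(\sigma_{AB}\|\rho_{AB})$ over its extensions. Both are convex and lower semicontinuous, so they agree exactly when their Legendre transforms do. Hence (d) says that
\[
\Phi(\rho_A,H)=\Phi(\rho_{AB},H\otimes\id)\qquad\text{for all }\rho_{AB}\text{ and }H.
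\]
This follows from (c). Conversely, apply it to the pure state $\sum_a\sqrt{p_a}|a\rangle|a\rangle$ and $H=h$. That state arises from $\psi_p$ and an ancilla by a controlled shift, which commutes with $h\otimes\id$. So $\Phi(p,h)=\Phi(\psi_p,h)$, and Lemma~\ref{lem:basic}(iii) gives (c).

\medskip\noindent\emph{Step 2: (c) implies (e).}
Let $\mathcal F$ consist of all operator monotone $\phi$ on half-lines such that $\Phi(\rho,H)\le\tr[\rho\phi(H)]$ whenever the right side is defined. We must show that the infimum equals $\Phi$ at each given pair $(\rho_0,H_0)$. Let $p$ be its Born distribution, $h$ its spectrum, and $h_*=\lambda_{\max}(H_0)$. For $\theta\in(0,1)$ put
\[
b=h_*+\theta,\qquad \mu_\theta=(1-\theta)p+\theta\delta_b,\qquad C_\theta=\Phi\big((1-\theta)p+\theta\delta_{h_*},h\big)+2\theta .
\]
Then $C_\theta\to\Phi(\rho_0,H_0)$ as $\theta\to0$.

Let $\mathcal S\subset(-\infty,b]$ be a finite set containing $b$ and the spectrum of $H_0$. Let $h_{\mathcal S}$ be the diagonal matrix listing its points. For distributions $\nu$ on $\mathcal S$ put $f(\nu)=\Phi(\nu,h_{\mathcal S})$, which is concave and continuous. Moving every point outside the spectrum of $H_0$ to $h_*$ lowers no point by more than $\theta$. So Lemma~\ref{lem:basic}(ii) gives $f(\mu_\theta)\le C_\theta-\theta$.

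Let $\mu=(1-s)\mu_\theta+su$, where $u$ is uniform on $\mathcal S$ and $0<s<1$. Since $\mu$ is interior to the simplex, there is a function $\phi$ on $\mathcal S$ with $f(\nu)\le\E_\nu\phi$ for all $\nu$, and with equality at $\mu$. Taking $\nu=\delta_x$ gives $\phi(x)\ge x$. We claim that, for small $s$:
\begin{enumerate}[label=(\arabic*)]
\item $\E_{\mu_\theta}\phi\le C_\theta$;
\item $\Phi(\rho,H)\le\tr[\rho\phi(H)]$ whenever $H$ has spectrum in $\mathcal S$;
\item $\phi(X)\le\phi(Y)$ whenever $X\le Y$ have spectra in $\mathcal S$.
\end{enumerate}
Claim (1) follows from $(1-s)\E_{\mu_\theta}\phi\le f(\mu)-s\min\mathcal S$ and the continuity of $f$. Claim (2) follows from Lemma~\ref{lem:basic}(ii) by measuring $H$.

For (3), let a state $\omega$ have Born distributions $\nu_X$ and $\nu_Y$. Choose $t>0$ with $t\nu_X\le\mu$, and consider the state $(\mu-t\nu_X)\oplus t\omega$. The observables $h_{\mathcal S}\oplus X\le h_{\mathcal S}\oplus Y$ both have spectrum $\mathcal S$. Their Born distributions in this state are $\mu$ and $\mu+t(\nu_Y-\nu_X)$. By (c) and the monotonicity of $\Phi$,
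\[
f(\mu)\le f\big(\mu+t(\nu_Y-\nu_X)\big)\le f(\mu)+t\tr[\omega(\phi(Y)-\phi(X))].
\]
As $\omega$ was arbitrary, (3) holds.

By (1) and (3), $x\le\phi(x)\le\phi(b)\le C'$, where $C'=(C_\theta-(1-\theta)\tr[\rho_0H_0])/\theta$ does not depend on $\mathcal S$. For each $\mathcal S$, conditions (1)--(3) therefore define a nonempty closed subset of the compact product $\prod_{x\le b}[x,C']$. These subsets shrink as $\mathcal S$ grows, so they have a common element $\phi$. Its restriction to $(-\infty,b)$ lies in $\mathcal F$. Since $\phi$ is nondecreasing, $\tr[\rho_0\phi(H_0)]\le\E_{\mu_\theta}\phi\le C_\theta$. Letting $\theta\to0$ proves (e).

\medskip\noindent\emph{Step 3: Symmetric divergences.}
Functions of the fidelity satisfy (d) by Uhlmann's theorem~\cite{uhlmann}. Conversely, let $\DD$ be symmetric and satisfy (d). Fix $t\ge0$. Let $\mathcal B$ be the set of pairs, in all dimensions, with divergence at most $t$, and let $F_*$ be the infimum of the fidelity on $\mathcal B$. We claim that $\mathcal B$ contains the pair of pure qubit states with overlap $F_*$.

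If $F_*=0$, apply optimal two-outcome measurements to pairs whose fidelity tends to $0$, and use lower semicontinuity. If $F_*>0$, take a pair in $\mathcal B$ with fidelity at most $F_*+\theta$. By (d), it extends to a pair $(\sigma,\psi)\in\mathcal B$ with $\psi$ pure, and its fidelity does not increase. By symmetry and (d), this extends to a pair $(\varphi,\psi\otimes\tau)\in\mathcal B$ in which $\varphi$ purifies $\sigma$. The vector $v=(\langle\psi|\otimes\id)|\varphi\rangle$ satisfies
\[
F_*^2\le F(\varphi,\psi\otimes\tau)^2=\langle v|\tau|v\rangle\le\|v\|^2=F(\sigma,\psi)^2\le(F_*+\theta)^2 .
\]
As $\theta\to0$, the trace distance between $\tau$ and the pure state $\hat v=v/\|v\|$ therefore tends to $0$. The pure states $\varphi$ and $\psi\otimes\hat v$ have overlap $\|v\|\to F_*$. Apply a channel to a qubit that is isometric on their span. Lower semicontinuity then proves the claim.

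Every pair with fidelity at least $F_*$ has purifications with overlap exactly $F_*$: take optimal purifications and tensor them with two suitable qubit states. The pair is thus the image of the pure qubit pair under a channel, and it lies in $\mathcal B$. So each sublevel set of $\DD$ has the form $\{F\ge F_*\}$, and $\DD$ is a function of $F$.
\end{proof}

By Ref.~\cite[Corollary~4]{fff}, the measured R\'enyi divergences of order $0<\alpha\le1/2$ have the Uhlmann property, so their tilts are learnable. The trace distance is symmetric and is not a function of the fidelity. Some of its tilts therefore need $\Omega(d^2/\log^4d)$ copies at a fixed accuracy.

\begin{remark}
QTR has gap zero, so it is learnable at each fixed $\gamma$. But the exponential is not operator monotone on any interval~\cite{bhatia}. QTR can therefore prefer $H'$ to $H$ although $H\le H'$, and it is not the variational tilt of any divergence.
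\end{remark}

\section{The Resolvent Tilt}\label{sec:res}
By L\"owner's theorem, the operator monotone functions in Theorem~\ref{thm:class}(e) are built from affine functions and resolvents $(t-x)^{-1}$~\cite{bhatia}. A single resolvent already gives a useful loss.

\begin{theorem}[Learning at every tilt]\label{thm:res}
For $\DD=4(1-F)$ and $\gamma>0$,
\begin{equation}\label{eq:res}
R_\gamma(\rho,H)=\inf_{t>\lambda_{\max}(H)}\Big\{t-\frac4\gamma+\frac4{\gamma^2}\tr\big[\rho\,(t\id-H)^{-1}\big]\Big\}.
\end{equation}
For all $\gamma\ne0$, $d$, $m$ and $\varepsilon\in(0,1)$, with an absolute constant,
\[
n_{R_\gamma}(d,m,\varepsilon)=O\big(\varepsilon^{-2}\log^2(2m)\log^3(2/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:class} and dephasing, $R_\gamma$ is the maximum over distributions $w$ of the concave function $\sum_aw_ah_a+\frac4\gamma(\sum_a\sqrt{p_aw_a}-1)$. Introduce a Lagrange multiplier $t$ for $\sum_aw_a=1$ and maximize over each $w_a\ge0$. Strong duality gives Eq.~\eqref{eq:res}.

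By Eq.~\eqref{eq:neg} and Lemma~\ref{lem:select}, it remains to estimate one risk, with $\gamma>0$, within $4\theta$ from $k=O(\theta^{-2}\log(2/\theta))$ copies. Let $X$ be the outcome of measuring $H$, and put
\[
Y_t=\frac4{\gamma^2(t-X)},\qquad J(t)=t-\frac4\gamma+\E Y_t .
\]
Let $\widehat J$ be the empirical version of $J$ from $k$ outcomes. On the domain of $J$ we have $J'\le1$. Moreover $J'\le0$ for $t\le2/\gamma$, and $J'\ge0$ for $t\ge1+2/\gamma$. So the infimum may be taken over $(t_0,t_0+1]$, where $t_0=\max\{2/\gamma,\lambda_{\max}(H)\}$. Our estimate is the minimum of $\widehat J$ on the grid $t_0+j\theta$, $2\le j\le\lceil1/\theta\rceil+2$. Let $\ell=O(\log(2/\theta))$ be the logarithm of eight times the size of the grid.

If $\gamma\le1$, then $Y_t$ ranges over an interval of length at most $4/(\gamma^2t(t-1))\le2$. Hoeffding's inequality gives $|\widehat J-J|\le\theta$ on the grid with probability $3/4$ when $k\ge2\ell/\theta^2$.

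If $\gamma\ge1$, then on the grid $0\le Y_t\le2/\theta$ and $Y_t^2\le\frac8\theta(Y_t-Y_{t+\theta})$. Put $a_t=\E[Y_t-Y_{t+\theta}]$. Bernstein's inequality gives, on the whole grid with probability $3/4$,
\[
|\widehat J(t)-J(t)|\le\sqrt{\frac{16a_t\ell}{\theta k}}+\frac{2\ell}{\theta k}\le a_t+\frac{6\ell}{\theta k}\le a_t+\theta
\]
when $k\ge6\ell/\theta^2$. By convexity, $a_t\le\E[Y_{t-\theta}-Y_t]$. Hence
\[
J(t+\theta)-2\theta\le\widehat J(t)\le J(t-\theta)+2\theta .
\]

For each $t\in(t_0,t_0+1]$ there is a grid point in $[t+\theta,t+3\theta]$. Since $J'\le1$, the estimate is within $4\theta$ of $\inf J$ in both cases. Take $\theta=\varepsilon/12$.
\end{proof}

Substituting $t=2/\gamma+\lambda$ in Eq.~\eqref{eq:res} gives $R_\gamma=\E X+\frac\gamma2\operatorname{Var}X+O(\gamma^2)$. The resolvent tilt thus agrees with the classical exponential tilt to first order. It tends to $\lambda_{\max}(H)$ as $\gamma\to\infty$.

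\section{Concluding Thoughts and Open Directions}\label{sec:end}
With $o(d^2/\log^4d)$ copies, the best worst-case excess risk for a tunable loss is its coherence gap. For the exponential tilt of any quantum relative entropy, and for the quantum conditional value-at-risk, a learner who ignores the tilt already attains this value. The variational tilts that can be learned to every accuracy are those whose divergence has the Uhlmann property, and the resolvent tilt is an explicit example.

The lower bounds concern the worst case over states, and they keep the loss and the accuracy fixed as $d$ grows. They leave open the behavior at $\varepsilon=g$, and the cost for structured data such as Gibbs states of local Hamiltonians. For the Umegaki tilt, a factor $\log^4d$ separates our upper and lower bounds. Finally, we have counted only copies, and we have not studied the running time of the learners.

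\section{Appendix}
\subsection{Extrapolation Weights}
\begin{lemma}\label{lem:weights}
Let $\theta\in(0,1]$, $K\ge1$ and $M=1+4K^2/\theta^2$. There are nodes $x_0,\dots,x_K\in[1,M]$ and real weights $\kappa_j$ that satisfy Eq.~\eqref{eq:weights}.
\end{lemma}
\begin{proof}
Let $T_K$ be the Chebyshev polynomial and $T(x)=T_K\big(\frac{M+1-2x}{M-1}\big)$. Let $1=x_0<\dots<x_K=M$ be the points with $T(x_j)=(-1)^j$. Let $\kappa_j=\prod_{i\ne j}x_i/(x_i-x_j)$ be the value at $0$ of the $j$th Lagrange polynomial. Then $\sum_j\kappa_jP(x_j)=P(0)$ for every polynomial $P$ of degree at most $K$, which gives the moment identities. The sign of $\kappa_j$ is $(-1)^j$, so
\[
\sum_j|\kappa_j|=T(0)=T_K\Big(1+\frac{\theta^2}{2K^2}\Big)\le T_K\Big(\cosh\frac\theta K\Big)=\cosh\theta\le1+\theta.\qedhere
\]
\end{proof}

\subsection{Proof of the Selection Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:select}]
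For a level $s$, let $E_c$ be the measurement operator on $k$ copies for the event that the estimate of $v_c$ is at most $s$. Apply Fact~\ref{fact:ts} to $\omega=\rho^{\otimes k}$. If it correctly returns $c$, then $v_c\le s+\theta$. If it correctly returns no index, then $\min_cv_c>s-\theta$.

Run a binary search over the multiples of $\theta$ in $[-2\theta,1+2\theta]$, with fresh copies for each call. A correct call returns no index at the lowest level and some index at the highest. After at most $T=O(\log(2/\theta))$ calls, we have a level $s$ that returned some $c$, while $s-\theta$ returned none. Then $v_c\le s+\theta<\min_{c'}v_{c'}+3\theta$. Taking $\delta=1/(3T)$ in each call gives the stated cost and success probability.
\end{proof}

\end{document}
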